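# A SHORT PROOF OF THE ADAPTIVE ENCODING THEOREM FOR HIDDEN MARKOV PROCESSES

Claude

*Autonomous unpublished manuscript*

**Keywords:** Hidden Markov Models, maximum-likelihood estimation, adaptive encoding, stochastic complexity, follow the leader

## Abstract

We give an elementary, self-contained proof of the theorem of Gerencsér and Molnár-Sáska [9] on encoding a finite Hidden Markov process with the running maximum-likelihood estimate. With $p$ parameters, the $n$-th symbol costs asymptotically an extra $p/(2n)$ in the mean, and the first $N$ symbols cost an extra $(p/2)\log N$ almost surely. The proof supplies error terms for both statements and also yields Rissanen's tail condition.

## 1 Introduction

An encoder that does not know the parameters of its source can estimate them from the symbols already sent. The main result of [9], Theorem 5.1 there, gives the price of doing so for a Hidden Markov Model. Its derivation, the only one we know of, rests on three earlier developments: the $L$-mixing analysis of the filter [10], a strong approximation of the estimation error modelled on [7], and the theory of predictive stochastic complexity for ARMA processes [8].

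The proof below uses none of these. For the almost sure statement, we write the adaptive code length as the best code length in hindsight plus the sum of the gains from each update of the estimate. The $n$-th gain is essentially the squared norm of the $n$-th score divided by $2n$, so a law of large numbers finishes the argument. The dependence between estimation errors at different times never has to be studied. The statement in the mean follows from a Taylor expansion. Beyond basic probability and finite Markov chains, we quote only the Azuma–Hoeffding inequality.

The individual devices are known, and our contribution is to combine them into a short, complete proof. The decomposition is the follow-the-leader identity of online learning, see [5], and [1], [14] for exponential families. Its closest statistical precedent is Wei's analysis of predictive least squares [19]; see [15] for general stochastic regression. Filter stability goes back to [3], [16], and we prove it in the projective metric of [4]. The class of functions in Definition 2.1 is essentially that of [12], and the martingale in Section 3 is Gordin's [11]. Lemma 4.1 is Wald's consistency argument with the block bound of [17], [6].

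We also recover Theorems 4.3 and 4.4 of [9]. The variant for prediction errors, stated as Theorem 5.3 of [9] under an extra smoothness assumption, is not treated.

## 2 Hidden Markov Models

Let the state space $\mathcal X$ and the alphabet $\mathcal Y$ be finite. The parameter $\theta\in\mathbb R^p$ lists the free entries of the transition matrix $Q$ and of the read-out probabilities $b^i(y)$. It ranges over a set $\Theta$ on which $b^i(y)\ge\delta>0$.

The process $(X_n,Y_n)_{n\ge1}$ is generated by $\theta^*\in\Theta$, with $Q^*>0$ and an arbitrary law of $X_1$. No positivity is required of the other matrices $Q$. We write $P,E$ for this process and $\bar P,\bar E$ for its stationary version. Put $Y_j^k=(Y_j,\dots,Y_k)$ and $\mathcal F_n=\sigma(Y_1^n)$, with $\mathcal F_0$ trivial.

The encoder runs the predictive filter

$$\varphi_1=q,\qquad \varphi_{n+1}^j=\frac{\sum_i\varphi_n^i\,b^i(y_n)\,Q_{ij}}{\sum_i\varphi_n^i\,b^i(y_n)}. \tag{1}$$

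The probability vector $q$ is arbitrary, and it may depend on $\theta$ provided that it is smooth near $\theta^*$. The code length of the last letter of the word $y_1^n$, in natural units, is

$$\ell(y_1^n,\theta)=-\log\sum_i\varphi_n^i\,b^i(y_n)\in[0,\log(1/\delta)].$$

Set $\ell_n(\theta)=\ell(Y_1^n,\theta)$ and $L_n=\ell_1+\dots+\ell_n$. The maximum-likelihood estimate $\hat\theta_n=\hat\theta_n(Y_1^n)$ is any minimizer of $L_n$ over $\Theta$, and $\hat\theta_0\in\Theta$ is arbitrary. As in [9], a minimizer is supposed to exist. This is automatic for compact $\Theta$ and continuous $q$.

The usual regularity condition is in force throughout.

**Condition 2.1**

*(i) $\theta^*$ is an interior point of $\Theta$.*

*(ii) No other point of the closure $\bar\Theta$ has a stationary output process with the same law as that of $\theta^*$.*

*(iii) The Fisher information $I=\lim_n E\,\nabla\ell_n(\theta^*)\nabla\ell_n(\theta^*)^T$ is nonsingular.*

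**Remark 2.1** These requirements are tacit in [9], whose Theorem 4.3 linearizes the likelihood equation, asserts convergence to $\theta^*$, and inverts $I$. Some such condition is indispensable: if $\Theta=\{\theta^*\}$, or if $\mathcal Y$ has one letter, adaptation costs nothing. The limit in (iii) is shown to exist in Section 3. Remark 5.1 covers the case where (ii) holds only up to relabelling of the states.

Below, $C,c>0$ and $\rho\in(0,1)$ are non-random constants that may change from line to line. Constants in $O(\cdot)$ are non-random except in almost sure statements. Fix a closed ball $B$ about $\theta^*$, inside the interior of $\Theta$, on which $q$ is smooth and all $Q_{ij}\ge\kappa$ for some $\kappa\in(0,1)$.

**Definition 2.1** *A function $g$ on finite words is fading if it is bounded and $|g(v)-g(w)|\le C\rho^m$ whenever $v$ and $w$ end in the same $m$ letters.*

Vector and matrix values are allowed. Sums and products of fading functions are fading.

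**Proposition 2.1** *The function $\ell(\cdot,\theta)$ and its $\theta$-derivatives up to order three are fading, uniformly in $\theta\in B$. A change of $q$ alters them by $O(\rho^n)$ on words of length $n$.*

*Proof:* For $n\ge2$ we have $\varphi_n^j\ge\kappa$. Regard $u_n=\log\varphi_n$ modulo constant vectors, with the norm $\|u\|=\max_i u^i-\min_i u^i$. Then $u_n$ is bounded, and (1) reads

$$u_{n+1}=F(\theta,y_n,u_n),\qquad F^j(\theta,y,u)=\log\sum_i e^{u^i}b^i(y)Q_{ij}.$$

Let $a$ be the probability vector proportional to $(e^{u^i}b^i(y))_i$. The Jacobian $A=\partial F/\partial u$ has entries

$$A_{ji}=\frac{a_iQ_{ij}}{\sum_k a_kQ_{kj}}\ge\kappa a_i.$$

Its rows sum to one and have the common part $\kappa a$, so $\|Av\|\le(1-\kappa)\|v\|$. Thus $F$ contracts in $u$, and two solutions driven by the same letters merge exponentially fast.

For a partial derivative $\partial^\alpha$ in $\theta$ of order $k\ge1$, the chain rule gives

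$$\partial^\alpha u_{n+1}=A_n\,\partial^\alpha u_n+e_n.$$

For each value of $y_n$, both $A_n$ and $e_n$ are fixed smooth functions of $\theta$, $u_n$ and the derivatives of $u_n$ of order less than $k$. If those derivatives are bounded, then so is $\partial^\alpha u_n$. If they also merge exponentially for two solutions, then the distance $d_n$ between the two values of $\partial^\alpha u_n$ satisfies $d_{n+1}\le(1-\kappa)d_n+C\rho^n$, so it too decays exponentially. By induction, both properties hold up to order three.

Finally, for each $y_n$, the code length is a smooth function of $(\theta,u_n)$. Both claims follow by comparing two solutions along their common letters, starting from the second of these. ∎

Put $\xi_n=\nabla\ell_n(\theta^*)$ and $H_n=\nabla^2\ell_n(\theta^*)$. The true conditional law of $Y_n$ is produced by (1) at $\theta^*$, started from the law of $X_1$. Hence

$$P(Y_n=y\mid\mathcal F_{n-1})=\exp\bigl(-\ell(Y_1^{n-1}y,\theta^*)\bigr)+O(\rho^n).$$

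Differentiating the identity $\sum_y\exp(-\ell(Y_1^{n-1}y,\theta))=1$ once and twice, we obtain

$$E(\xi_n\mid\mathcal F_{n-1})=O(\rho^n),\qquad E(\xi_n\xi_n^T-H_n\mid\mathcal F_{n-1})=O(\rho^n). \tag{2}$$

## 3 Markov chains and fading functions

All the limit theory we need is contained in one proposition. As in [9], $Z_n=O_M(a_n)$ means that every absolute moment of $Z_n/a_n$ is bounded in $n$. Such bounds multiply, by Hölder's inequality. For $n\ge3$ put $\varepsilon_n=\sqrt{(\log\log n)/n}$.

**Proposition 3.1** *Let $g$ be fading and $g_n=g(Y_1^n)$. Then the mean $\bar g=\lim_n\bar Eg_n$ exists, and*

$$|E(g_n\mid\mathcal F_k)-\bar g|\le C\rho^{n-k}\qquad(0\le k\le n). \tag{3}$$

*The sums $S_n=\sum_{k\le n}(g_k-\bar g)$ satisfy*

$$P\Bigl(\max_{k\le n}|S_k|\ge t\sqrt n\Bigr)\le Ce^{-ct^2}\qquad(t\ge0). \tag{4}$$

*In particular $S_n=O_M(\sqrt n)$, and $S_n=O(n\varepsilon_n)$ almost surely.*

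*Proof:* We may take $g$ scalar. By stationarity $|\bar Eg_{j+1}-\bar Eg_j|\le C\rho^j$, so $\bar g$ exists and $\bar Eg_j=\bar g+O(\rho^j)$.

For $k=n$, (3) is just boundedness. For $k<n$, put $j=\lceil(n-k)/2\rceil$ and replace $g_n$ by $g(Y_{n-j+1}^n)$, at a cost of $O(\rho^j)$. Since $Q^*\ge\kappa$, the law of $X_{n-j+1}$ given $\mathcal F_k$ is within $(1-\kappa)^{n-k-j}$ of the stationary law in total variation. The conditional mean of $g(Y_{n-j+1}^n)$ is therefore $\bar Eg_j+O((1-\kappa)^{n-k-j})$. This proves (3).

By (3), the series

$$M_n=\sum_{k=1}^\infty E(g_k-\bar g\mid\mathcal F_n)$$

converges uniformly and defines a martingale with $|M_n-S_n|\le C$. Its increments are thus bounded by a constant $a$. For any such martingale, the Azuma–Hoeffding inequality [2], [13] states that

$$P\Bigl(\max_{k\le n}|M_k-M_0|\ge x\Bigr)\le2\exp\bigl(-x^2/(2na^2)\bigr).$$

This gives (4), and hence the moment bound. For the almost sure bound, apply (4) with $n=2^j$ and $t^2=(2/c)\log j$, and use the Borel–Cantelli lemma. ∎

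By (2) and (3), the mean of $\xi_n$ in this sense is $0$, while $\xi_n\xi_n^T$ and $H_n$ have a common mean, which is $I$. The proposition therefore applies to

$$J_n=\sum_{k\le n}\xi_k,\qquad K_n=\sum_{k\le n}(H_k-I).$$

## 4 Estimation of Hidden Markov Models

Write $\Delta_n=\hat\theta_n-\theta^*$. We first rule out distant parameters.

**Lemma 4.1** *For every $r>0$ there are $C,c>0$ such that $P(|\Delta_n|\ge r)\le Ce^{-cn}$.*

*Proof:* For a word $w$ of length $m$, let $f_\theta(w)$ be the sum over $i\in\mathcal X$ of the probability that the model $\theta$, started in state $i$, emits $w$ as its first $m$ letters. This is positive and continuous on $\bar\Theta$. It dominates the model's conditional probability of $w$ after any past, so

$$\ell_{k-m+1}(\theta)+\dots+\ell_k(\theta)\ge-\log f_\theta(Y_{k-m+1}^k). \tag{5}$$

Fix $\theta_0\in\bar\Theta\setminus\{\theta^*\}$, and let $\mu=f_{\theta_0}/|\mathcal X|$ be its output law from a uniform initial state. By the ergodic theorem for finite Markov chains, word frequencies converge $\mu$-almost surely to a stationary output law of $\theta_0$, namely that of the recurrent class which the chain enters. Under $\bar P$ they converge to the stationary output law of $\theta^*$. By Condition 2.1(ii), $\mu$ and $\bar P$ are mutually singular as laws of the output.

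Choose $G_m\in\mathcal F_m$ with $\bar P(G_m)\to1$ and $\mu(G_m)\to0$. The log-sum inequality gives

$$\bar E\log\frac{\bar P(Y_1^m)}{\mu(Y_1^m)}\ge\bar P(G_m)\log\frac1{\mu(G_m)}-\log2\longrightarrow\infty.$$

If $h$ is the mean of $\ell(\cdot,\theta^*)$, then $-\bar E\log\bar P(Y_1^m)=mh+O(1)$, by Propositions 2.1 and 3.1 applied to the stationary process. We can therefore fix $m$ with $-\bar E\log f_{\theta_0}(Y_1^m)>mh$.

By continuity, $\theta_0$ has a neighbourhood $U$ in $\bar\Theta$ for which

$$g_k=-\frac1m\log\sup_{\theta\in U}f_\theta(Y_{k-m+1}^k)\quad(k\ge m),\qquad g_k=0\quad(k<m)$$

defines a fading function with $\bar g>h$. Sum (5) over $k=m,\dots,n$. Each $\ell_j(\theta)\ge0$ occurs at most $m$ times, so $L_n(\theta)\ge\sum_{k\le n}g_k$ on $U\cap\Theta$. Thus $\hat\theta_n\in U$ forces

$$\sum_{k\le n}\bigl(g_k-\ell_k(\theta^*)\bigr)\le0.$$

By (4) with $t=(\bar g-h)\sqrt n$, this has probability at most $Ce^{-cn}$. Finitely many such neighbourhoods cover the compact set $\{\theta\in\bar\Theta:|\theta-\theta^*|\ge r\}$. ∎

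**Theorem 4.1** *Almost surely $\Delta_n=O(\varepsilon_n)$. Moreover,*

$$P(\sqrt n\,|\Delta_n|\ge t)\le Ce^{-ct^2}\qquad(t\ge0), \tag{6}$$

$$\Delta_n=-I^{-1}J_n/n+O_M(1/n). \tag{7}$$

*Proof:* If $\hat\theta_n\in B$, then $\nabla L_n(\hat\theta_n)=0$. Expanding this equation about $\theta^*$ gives

$$|J_n+nI\Delta_n|\le|K_n|\,|\Delta_n|+C_0n|\Delta_n|^2. \tag{8}$$

With a larger $C_0$ this also holds when $\hat\theta_n\notin B$, because the left side is $O(n)$ and $|\Delta_n|$ is then bounded away from zero.

Let $\lambda>0$ be the least eigenvalue of $I$, and put $r=\lambda/(2C_0)$. On the event $|\Delta_n|<r$, (8) yields

$$\tfrac12\lambda n|\Delta_n|\le|J_n|+r|K_n|.$$

Proposition 3.1, Lemma 4.1 and the Borel–Cantelli lemma now give the almost sure bound. The first two also bound the probability in (6) by $Ce^{-ct^2}+Ce^{-cn}$. As $\Theta$ is bounded, only $t\le C\sqrt n$ matters, and (6) follows.

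In particular $\Delta_n=O_M(n^{-1/2})$. The right side of (8) is therefore $O_M(1)$, which is (7). ∎

Formula (7) is Theorem 4.3 of [9]. Taking $t=a\log n$ in (6) gives

$$\sum_nP(\sqrt n\,|\Delta_n|>a\log n)<\infty\qquad\text{for every }a>0.$$

This is Theorem 4.4 of [9], the tail condition required for Rissanen's lower bound [18].

## 5 Encoding of finite state Hidden Markov Models

The adaptive encoder spends $\ell_n(\hat\theta_{n-1})$ on the $n$-th symbol. Its loss against an encoder that knows $\theta^*$ is

$$s_n=\ell_n(\hat\theta_{n-1})-\ell_n(\theta^*).$$

The following is Theorem 5.1 of [9], with error terms.

**Theorem 5.1** *In the setting of Section 2,*

$$Es_n=\frac p{2n}+O(n^{-3/2}), \tag{9}$$

*and, with probability 1,*

$$\sum_{n=1}^Ns_n=\frac p2\log N+O(\log\log N). \tag{10}$$

*Proof:* A linear change of the parameter leaves $s_n$ unchanged, so we may assume that $I$ is the identity matrix.

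*The mean loss.* Taylor's formula gives

$$s_{n+1}=\xi_{n+1}^T\Delta_n+\tfrac12\Delta_n^TH_{n+1}\Delta_n+O(|\Delta_n|^3). \tag{11}$$

This remains valid when $\hat\theta_n\notin B$, since all terms are bounded and $|\Delta_n|$ is then bounded away from zero. By (2), the first term has mean $O(\rho^n)$. Using (7) in the second term and (6) in the third, we get

$$Es_{n+1}=\frac1{2n^2}\,E\bigl(J_n^TH_{n+1}J_n\bigr)+O(n^{-3/2}). \tag{12}$$

Write $J_nJ_n^T=\sum_{k\le n}V_k$, where

$$V_k=\xi_k\xi_k^T+\xi_kJ_{k-1}^T+J_{k-1}\xi_k^T.$$

The matrix $V_k$ is $\mathcal F_k$-measurable and $E|V_k|=O(\sqrt k)$. By (2), (3) and $|J_{k-1}|\le Ck$, we also have $E\operatorname{tr}V_k=p+O(k\rho^k)$. Applying (3) to $H_{n+1}$ now gives

$$\begin{aligned}
E\bigl(J_n^TH_{n+1}J_n\bigr)&=\sum_{k\le n}E\operatorname{tr}\bigl(V_k\,E(H_{n+1}\mid\mathcal F_k)\bigr)\\
&=\sum_{k\le n}\bigl(p+O(k\rho^k)+O(\sqrt k\,\rho^{n-k})\bigr)=np+O(\sqrt n).
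\end{aligned}$$

Together with (12), this proves (9).

*The accumulated loss.* Let $D_n=L_n(\hat\theta_{n-1})-L_n(\hat\theta_n)$ be the gain from the $n$-th update. With $L_0=0$ we have

$$\ell_n(\hat\theta_{n-1})=D_n+L_n(\hat\theta_n)-L_{n-1}(\hat\theta_{n-1}),$$

and summing over $n$ gives

$$\sum_{n=1}^Ns_n=\sum_{n=1}^ND_n-\bigl(L_N(\theta^*)-L_N(\hat\theta_N)\bigr). \tag{13}$$

The remaining estimates hold almost surely for large $n$. By Theorem 4.1, $\hat\theta_n\in B$, so $\nabla L_n(\hat\theta_n)=0$. On the triangle with vertices $\theta^*,\hat\theta_{n-1},\hat\theta_n$,

$$\nabla^2L_n(\theta)=nI+K_n+O(n|\theta-\theta^*|)=n\bigl(I+O(\varepsilon_n)\bigr). \tag{14}$$

Expanding $L_N$ about its minimizer shows that the last term of (13) is $O(N|\Delta_N|^2)=O(\log\log N)$.

Since $\nabla L_{n-1}(\hat\theta_{n-1})=0$ as well,

$$\nabla L_n(\hat\theta_{n-1})-\nabla L_n(\hat\theta_n)=\nabla\ell_n(\hat\theta_{n-1})=\xi_n+O(\varepsilon_n).$$

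By (14) and the boundedness of $\xi_n$, it follows that $n(\hat\theta_{n-1}-\hat\theta_n)=\xi_n+O(\varepsilon_n)$. Expanding $L_n$ about its minimizer once more gives

$$D_n=\frac n2\,|\hat\theta_{n-1}-\hat\theta_n|^2\bigl(1+O(\varepsilon_n)\bigr)=\frac{|\xi_n|^2}{2n}+O\Bigl(\frac{\varepsilon_n}n\Bigr).$$

The error terms are summable. The sequence $|\xi_n|^2$ comes from a fading function with mean $\operatorname{tr}I=p$, so $\sum_{k\le n}(|\xi_k|^2-p)=O(n\varepsilon_n)$ by Proposition 3.1. Summation by parts shows that $\sum_n(|\xi_n|^2-p)/n$ converges. Hence

$$\sum_{n=1}^ND_n=\frac p2\log N+O(1),$$

and (13) gives (10). ∎

**Remark 5.1** Condition 2.1(ii) fixes a labelling of the states, but the encoder need not know one. Suppose that $\Theta$ is compact and invariant under relabelling, that $q$ is constant, and that (ii) holds only up to relabelling. Let $\Theta_0$ consist of the points of $\Theta$ that are at least as close to $\theta^*$ as to any relabelled copy of $\theta^*$, in the Euclidean norm of all entries. Then $\Theta_0$ satisfies Condition 2.1 and meets every relabelling class.

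After relabelling, the estimate over $\Theta$ is an estimate over $\Theta_0$ for one of the finitely many permutations of $q$, chosen according to $Y_1^n$. The corresponding sums $J_n$ differ by $O(1)$, by Proposition 2.1, so these estimates differ by $O_M(1/n)$, by (7). By (11) and Proposition 2.1, the loss $s_{n+1}$ therefore differs from the loss for a fixed permutation by

$$\xi_{n+1}^Tz_n+O_M(n^{-3/2}),$$

where $z_n=O_M(1/n)$ is $\mathcal F_n$-measurable. By (2), this difference has mean $O(n^{-3/2})$. Its sum converges almost surely, being an $L^2$-bounded martingale plus an absolutely convergent series. Thus (9) and (10) persist. If $q$ is instead the stationary vector of $Q$, relabelling does not change the code lengths, and no comparison is needed.

## References

[1] K. S. Azoury and M. K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43:211–246, 2001.

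[2] K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Math. J.*, 19:357–367, 1967.

[3] L. E. Baum and T. Petrie. Statistical inference for probabilistic functions of finite state Markov chains. *Ann. Math. Statist.*, 37:1554–1563, 1966.

[4] G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.*, 85:219–227, 1957.

[5] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[6] R. Douc, E. Moulines, J. Olsson, and R. van Handel. Consistency of the maximum likelihood estimator for general hidden Markov models. *Ann. Statist.*, 39:474–513, 2011.

[7] L. Gerencsér. On the martingale approximation of the estimation error of ARMA parameters. *Systems & Control Letters*, 15:417–423, 1990.

[8] L. Gerencsér. On Rissanen's predictive stochastic complexity for stationary ARMA processes. *J. Statist. Plann. Inference*, 41:303–325, 1994.

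[9] L. Gerencsér and G. Molnár-Sáska. Adaptive encoding and prediction of hidden Markov processes. In *Proceedings of the European Control Conference*, 2003.

[10] L. Gerencsér, G. Molnár-Sáska, Gy. Michaletzky, and G. Tusnády. New methods for the statistical analysis of Hidden Markov Models. In *Proceedings of the 41st IEEE Conference on Decision and Control*, pages 2272–2277, 2002.

[11] M. I. Gordin. The central limit theorem for stationary processes. *Soviet Math. Dokl.*, 10:1174–1176, 1969.

[12] G. Han. Limit theorems in hidden Markov models. arXiv:1102.0365, 2011.

[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[14] W. Kotłowski and P. Grünwald. Maximum likelihood vs. sequential normalized maximum likelihood in on-line density estimation. In *Proceedings of the 24th Annual Conference on Learning Theory*, PMLR 19:457–476, 2011.

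[15] T. L. Lai and C. P. Lee. Information and prediction criteria for model selection in stochastic regression and ARMA models. *Statistica Sinica*, 7:285–309, 1997.

[16] F. LeGland and L. Mevel. Exponential forgetting and geometric ergodicity in hidden Markov models. *Math. Control Signals Systems*, 13:63–93, 2000.

[17] B. G. Leroux. Maximum-likelihood estimation for hidden Markov models. *Stochastic Process. Appl.*, 40:127–143, 1992.

[18] J. Rissanen. Stochastic complexity and modeling. *Ann. Statist.*, 14:1080–1100, 1986.

[19] C. Z. Wei. On predictive least squares principles. *Ann. Statist.*, 20:1–42, 1992.
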